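# A Sharp Scale-Invariant Integral Inequality for Minimaxity in the Stein Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimators $(1-\psi(W)/W)X$ of a mean vector of dimension $p\ge3$ when the scale is unknown. For an arbitrary Borel function $\psi$, we derive an integral inequality which is necessary and sufficient for all the rescaled functions $\psi(\kappa\,\cdot)$, $\kappa>0$, to give minimax estimators. One version treats normal errors, and another treats all spherically symmetric errors with finite variance simultaneously. Both are strictly weaker than the integral inequality of Kubokawa (2009). For a single $\psi$, each inequality is sufficient, and it is necessary up to an error that does not depend on $\psi$ and vanishes at infinity. As applications, we find the widest band around the James–Stein constant in which every Borel $\psi$ gives a minimax estimator, and the best constant in the minimaxity condition for $\psi$ with $w^c\psi(w)$ nondecreasing.

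*Key words and phrases:* Decision theory, integral inequality, James–Stein estimator, minimaxity, multiply monotone function, spherically symmetric distribution, unknown scale.

## 1. Introduction

Since Stein (1956) and James and Stein (1961), a central question in shrinkage estimation has been which shrinkage functions give minimax estimators. For a normal mean with unknown variance, Baranchik (1970) gave a condition for monotone functions, and Efron and Morris (1976) obtained a differential inequality from an unbiased estimator of the risk. That inequality remains sufficient under spherically symmetric errors; see Kubokawa and Srivastava (2001) and Maruyama and Strawderman (2009). It also underlies later work such as Maruyama and Strawderman (2017, 2021). For normal errors, Kubokawa (2009) replaced it by a weaker integral inequality, which is the most general condition of this type that we know. In this paper we determine how far such conditions can be weakened.

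We first describe the model. Throughout, $p\ge3$, $n\ge1$, $N=n+p$ and $a_0=(p-2)/(n+2)$. We observe
$$(X,U)=(\theta,0)+\sigma\epsilon\in\mathbb R^p\times\mathbb R^n,$$
where $\theta$ and $\sigma$ are unknown and $\epsilon$ is spherically symmetric. The loss is $\|\widehat\theta-\theta\|^2/\sigma^2$. For a Borel function $\psi:(0,\infty)\to\mathbb R$, put
$$\widehat\theta_\psi=(1-\psi(W)/W)X,\qquad W=\|X\|^2/S,\quad S=\|U\|^2.$$

For an integer $q\ge p$, let $\epsilon_q$ consist of the first $N$ coordinates of a uniform point on the unit sphere of $\mathbb R^{n+q}$, and let $\epsilon_\infty\sim\mathcal N_N(0,I_N)$. Let $\mathcal P_q$ be the class of laws of $R\epsilon_q$, where $R>0$ is independent of $\epsilon_q$ and $E[R^2]<\infty$. These classes decrease in $q$. The class $\mathcal P_p$ contains all spherically symmetric laws with finite variance and no atom at zero, $\mathcal P_{p+2}$ consists of the unimodal ones, and $\mathcal P_\infty$ of the normal scale mixtures.

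The estimator $X$ is minimax with constant risk. We therefore call $\psi$ *minimax on $\mathcal P_q$* if the risk of $\widehat\theta_\psi$ is at most that of $X$ for all $(\theta,\sigma)$ and all error laws in $\mathcal P_q$. For $q=\infty$ this is equivalent to minimaxity in the normal model.

The differential inequality of Efron and Morris is
$$\mathcal D(w)\equiv(n+2)\{\psi(w)-2a_0\}\psi(w)/w-4\{1+\psi(w)\}\psi'(w)\le0.$$
For normal errors and bounded nonnegative $\psi$, Kubokawa (2009, Theorem 1) showed that the risk is $p+E[S\,\mathcal I(W)/(\sigma^2W)]$, where
$$\mathcal I(w)=\psi^2(w)+2\psi(w)-N\int_0^1z^{n/2}\psi(w/z)\,dz.$$
Thus $\mathcal I\le0$ is sufficient for minimaxity. These two conditions, like Baranchik's, are *scale invariant*: if $\psi$ satisfies them, so does $\psi_\kappa(w)=\psi(\kappa w)$ for every $\kappa>0$.

In Section 2 we find the weakest scale-invariant sufficient condition. All the functions $\psi_\kappa$ are minimax in the normal model if and only if, for all $w>0$,
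$$\int_0^\infty z^{n/2}e^{-z/2}\,\psi(w/z)\big[z\{\psi(w/z)+2\}-2N\big]dz\le0.\tag{1.1}$$
For finite $q$, they are all minimax on $\mathcal P_q$ if and only if, for all $w>0$,
$$\int_0^1z^{n/2}(1-z)^{q/2-1}\,\psi(w/z)\Big[z\{\psi(w/z)+2\}-\frac{2N}q(1-z)\Big]dz\le0.\tag{1.2}$$
No assumption on the sign, size or smoothness of $\psi$ is made. The sufficiency of (1.1) follows quickly from Kubokawa's formula by the classical step of integrating over $S$ given $X$. The main new points are the necessity and the spherical case, where $X$ and $S$ are dependent.

For one fixed $\psi$ the inequalities are not necessary. We show that they are necessary up to an error vanishing as $w\to\infty$. We also show that the minimaxity of $\psi_\kappa$ is governed by a threshold in $\kappa$, which is zero exactly when the inequality holds.

In Section 3 we derive sharp counterparts of the two practical criteria in Kubokawa (2009, Propositions 4 and 5). The gain can be large. If $n\to\infty$ and $p/\sqrt n\to\infty$, then every Borel $\psi$ with $|\psi-a_0|\le\{1-o(1)\}a_0$, for a suitable $o(1)$ term, is minimax in the normal model. The same holds on $\mathcal P_p$ if $p/n^{2/3}\to\infty$, and both orders are exact. The inequality $\mathcal I\le0$ never covers such a band of half-width $0.24a_0$.

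## 2. A Sharp Integral Inequality for the Minimaxity

### 2.1. Derivation of the integral inequality

Fix $q\in\{p,p+1,\dots,\infty\}$, with $1/\infty=0$. Define
$$T=\begin{cases}1/(qZ),\quad Z\sim Be(n/2+2,\,q/2),&q<\infty,\\ 1/\chi^2_{n+4},&q=\infty,\end{cases}\qquad \xi(t)=N(t-1/q)-1,$$
where $Be$ denotes the beta distribution. Write $\xi=\xi(T)$. Then $E[\xi]=a_0$ and $E[\xi^2]<\infty$. Put
$$\mathcal K_q(w)=\mathcal K_q(w;\psi)=E\big[\psi^2(wT)-2\xi\psi(wT)\big]=E\big[\{\psi(wT)-\xi\}^2\big]-E[\xi^2].\tag{2.1}$$
This is defined for every Borel $\psi$ and lies in $[-E[\xi^2],\infty]$. Conditions (1.1) and (1.2) both say that
$$\mathcal K_q(w)\le0\quad\text{for all }w>0.\tag{2.2}$$

Let $\Delta_q(\mu;\psi)$ be the risk of $\widehat\theta_\psi$ minus that of $X$ when $\epsilon=\epsilon_q$, $\sigma=1$ and $\|\theta\|=\mu$. For the error $R\epsilon_q$, the risk difference is $E[R^2\Delta_q(\|\theta\|/(\sigma R);\psi)]$. Hence $\psi$ is minimax on $\mathcal P_q$ if and only if $\Delta_q(\mu;\psi)\le0$ for all $\mu\ge0$.

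**Theorem 1.** *There are a constant $c_q>0$ and positive random variables $L_\mu$, $\mu\ge0$, not depending on $\psi$, such that $E[1/L_\mu]<\infty$ and, for every Borel $\psi$,*
$$\Delta_q(\mu;\psi)=c_q\,E\big[\mathcal K_q(L_\mu)/L_\mu\big]\in(-\infty,\infty].\tag{2.3}$$
*For $q=\infty$, $L_\mu$ has the noncentral distribution $\chi^2_p(\mu^2)$. For $q<\infty$ and $\mu>1$, we have $L_\mu\ge q(\mu^2-1)$, and equality holds with probability $(1-\mu^{-2})^{(N+q)/2}$.*

We prepare two lemmas. The first extends Kubokawa's formula to spherical errors. It uses conditioning on the radius and the divergence theorem, which are standard in this area (see Brandwein and Strawderman (1991)).

**Lemma 1.** *Let $\sigma=1$, let the error law belong to $\mathcal P_p$, and let $\psi$ be bounded. Then the risk of $\widehat\theta_\psi$ minus that of $X$ is $E[S\,\mathcal I(W)/W]$.*

**Proof.** Put $Y=X-\theta$ and $h=\psi(W)/W$. The difference of the losses is $S\psi^2(W)/W-2hX^tY$.

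First let $\epsilon$ be uniform on the unit sphere. Then $S=1-\|Y\|^2$, $E[S]=n/N$, and $Y$ has density proportional to $(1-\|y\|^2)^{n/2-1}$ on the unit ball. Since $p\ge3$, $E[1/W]$ is bounded uniformly in $\theta$.

Let $E_B$ denote expectation when $\epsilon$ is uniform in the unit ball. Under $E_B$, $Y$ has density proportional to $(1-\|y\|^2)^{n/2}$, and $S/(1-\|Y\|^2)\sim Be(n/2,1)$ independently of $Y$. Therefore
$$E_B[h]=\frac N2E\Big[\frac SW\int_0^1z^{n/2}\psi(W/z)\,dz\Big].\tag{2.4}$$

Suppose that $\psi\in C_c^\infty(0,\infty)$. As a function of $(x,u)$, $h$ is smooth off the origin and homogeneous of degree zero. Its product with the vector $(x,u)$ is thus a Lipschitz field with divergence $Nh$. The divergence theorem on the unit ball centered at $(\theta,0)$ gives
$$E[h\,(X^tY+S)]=E_B[h].\tag{2.5}$$
Both sides are integrals of $\psi$ against finite signed measures on $(0,\infty)$. So (2.5) holds for all bounded Borel $\psi$. Combining (2.4) and (2.5) proves the formula on the unit sphere.

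By scaling, it holds on the sphere of any radius $r$, where $E[S/W]$ is at most a constant times $r^2$. Integrating over the radius completes the proof. ■

From now on, the factors in products and ratios of random variables are independent. We use the standard identity
$$Be(a,b)\cdot Be(a+b,c)\overset d=Be(a,b+c),\tag{2.6}$$
where $Be(a,0)=1$. Write $B_\gamma\sim Be(1,\gamma)$, so that $P(B_\gamma>s)=(1-s)_+^\gamma$ for $s>0$. The characteristic function of $\log B_\gamma$ is $\Gamma(1+it)\Gamma(1+\gamma)/\Gamma(1+\gamma+it)$, which has no real zeros. Hence a common factor $B_\gamma$ can be cancelled from an identity in law between positive variables.

The second lemma replaces the independence of $X$ and $S$. The transform in its proof comes from Williamson's (1956) theory of multiply monotone functions.

**Lemma 2.** *Let $k>0$, and let $Y\in\mathbb R^p$ have density proportional to $(1-\|y\|^2)_+^k$. For $\|\theta\|=\mu$, put $V_\mu=(1-\|Y\|^2)\|Y+\theta\|^{-2}$. Then there is a positive random variable $Q_\mu$ such that*
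$$V_\mu\overset d=Be(k+1,p/2)\cdot Q_\mu.$$
*If $\mu>1$, then $Q_\mu\le1/(\mu^2-1)$, and equality holds with probability $(1-\mu^{-2})^{k+p}$.*

**Proof.** Put $\alpha=k+p$, $\beta=k+p/2$ and $F_\mu(s)=P(B_kV_\mu>s)$. Completing the square gives
$$1-\|y\|^2-s\|y+\theta\|^2=(1+s)\Big\{\frac{1+s-s\mu^2}{(1+s)^2}-\Big\|y+\frac{s\theta}{1+s}\Big\|^2\Big\}.$$
It follows that
$$F_\mu(s)=\frac{\int(1-\|y\|^2-s\|y+\theta\|^2)_+^k\,dy}{\int(1-\|y\|^2)_+^k\,dy}=\frac{(1+s-s\mu^2)_+^\beta}{(1+s)^\alpha}.\tag{2.7}$$
It suffices to find $Q_\mu$ with
$$F_\mu(s)=P(B_\beta Q_\mu>s)=E\big[(1-s/Q_\mu)_+^\beta\big].\tag{2.8}$$
Indeed, $B_\beta\overset d=B_k\cdot Be(k+1,p/2)$, and $B_k$ can then be cancelled.

For $0\le x<1$, let $\pi_j(x)=(1-x)^\alpha x^j\,\Gamma(\alpha+j)/\{\Gamma(\alpha)j!\}$, $j\ge0$, be the negative binomial probabilities.

Let $\mu>1$ and $r=\mu^2-1$. We have $1+s=\{1-\mu^{-2}(1-rs)\}/(1-\mu^{-2})$, so the binomial series gives
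$$F_\mu(s)=\sum_{j\ge0}\pi_j(\mu^{-2})(1-rs)_+^{\beta+j}.$$
By (2.6), equation (2.8) holds if $rQ_\mu$ has the mixture law $\sum_j\pi_j(\mu^{-2})Be(\beta+1,j)$. The term $j=0$ gives the stated atom.

Let $\mu<1$ and $r=1-\mu^2$. We have $(1+s)/(1+rs)=\{1-\mu^2/(1+rs)\}/r$, so
$$F_\mu(s)=\sum_{j\ge0}\pi_j(\mu^2)(1+rs)^{-p/2-j}.$$
Also $F_1(s)=(1+s)^{-\alpha}$. Thus, for $\mu\le1$, $F_\mu(s)=E[e^{-s\Lambda}]$, where the law of $\Lambda$ is a mixture of gamma laws. Let $G$ be a standard gamma variable with shape $\beta+1$. Since $B_\beta G$ is standard exponential, $Q_\mu=G/\Lambda$ satisfies (2.8). ■

**Proof of Theorem 1.** We first show that, for every Borel $g\ge0$,
$$E[S\,g(W)/W]=c_qE[g(L_\mu T)/L_\mu].\tag{2.9}$$
For $q=\infty$, take $L_\mu=\|X\|^2$ and absorb $S^2$ into the density of $S$. This gives (2.9) with $c_\infty=n(n+2)$.

For $q<\infty$, put $k=(n+q-p)/2$ and weight the law of $\epsilon_q$ by $S/E[S]$. Under the weighted law, $Y=X-\theta$ has the density in Lemma 2. Also $S/(1-\|Y\|^2)\sim Be(n/2+1,(q-p)/2)$, independently of $Y$. By Lemma 2 and (2.6),
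$$1/W\overset d=Be(n/2+1,(q-p)/2)\cdot V_\mu\overset d=Z_1Q_\mu,\qquad Z_1\sim Be(n/2+1,q/2).$$
Weighting the law of $Z_1$ by $Z_1/E[Z_1]$ turns it into the law of $Z$. Hence
$$E[S\,g(W)/W]=E[S]\,E[Z_1]\,E\big[Q_\mu\, g(1/(ZQ_\mu))\big].$$
This is (2.9) with $L_\mu=q/Q_\mu$, and the stated properties of $L_\mu$ follow from Lemma 2. For every $q$, taking $g=1$ shows that $E[1/L_\mu]<\infty$.

Next, the law of $T/Be(n/2+1,1)$ has density $\{1+\xi(t)\}/(1+a_0)$ with respect to the law of $T$. For finite $q$, this follows from $Be(n/2+1,1)\cdot Z\sim Be(n/2+1,q/2+1)$. For $q=\infty$, it follows from $Be(n/2+1,1)\cdot\chi^2_{n+4}\sim\chi^2_{n+2}$. Since $N/(n/2+1)=2(1+a_0)$, every bounded $\psi$ satisfies
$$N\,E\Big[\int_0^1z^{n/2}\psi(wT/z)\,dz\Big]=2E[(1+\xi)\psi(wT)],\tag{2.10}$$
that is,
$$\mathcal K_q(w)=E[\mathcal I(wT)].\tag{2.11}$$
Lemma 1, (2.9) and (2.11) prove (2.3) for bounded $\psi$.

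For general $\psi$, (2.9) gives $E\|\widehat\theta_\psi-X\|^2=c_qE[\psi^2(L_\mu T)/L_\mu]$. If this is infinite, both sides of (2.3) are infinite, because $\psi^2-2\xi\psi\ge\psi^2/2-2\xi^2$. If it is finite, apply (2.3) to $\psi\,I(|\psi|\le j)$ and let $j\to\infty$. The estimators converge in mean square. The right side converges by dominated convergence, since $E[\xi^2/L_\mu]<\infty$. ■

### 2.2. Sufficiency and necessity

We can now prove the main result.

**Theorem 2.** *Let $q\in\{p,p+1,\dots,\infty\}$, and let $\psi$ be any Borel function.*

(a) *If (2.2) holds, then $\psi$ is minimax on $\mathcal P_q$.*

(b) *There is a function $\gamma_q$, not depending on $\psi$, with $\gamma_q(w)\to0$ as $w\to\infty$, such that minimaxity of $\psi$ on $\mathcal P_q$ implies $\mathcal K_q(w)\le\gamma_q(w)$ for all $w>0$. For finite $q$ one can take*
$$\gamma_q(w)=E[\xi^2]\big\{(1+q/w)^{(N+q)/2}-1\big\}.$$

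(c) *The functions $\psi_\kappa$ are minimax on $\mathcal P_q$ for all $\kappa>0$ if and only if (2.2) holds. In particular, every scale-invariant sufficient condition for minimaxity on $\mathcal P_q$ implies (2.2).*

**Proof.** Part (a) is immediate from (2.3).

For (b), first let $q<\infty$. Choose $\mu$ so that $w=q(\mu^2-1)$. Then $L_\mu\ge w$, and equality holds with probability $\rho=(1+q/w)^{-(N+q)/2}$. Minimaxity and the bound $\mathcal K_q\ge-E[\xi^2]$ give
$$0\ge E[w\mathcal K_q(L_\mu)/L_\mu]\ge\rho\,\mathcal K_q(w)-(1-\rho)E[\xi^2],$$
which is the stated bound.

Now let $q=\infty$. Define $\gamma_\infty(w)\in[0,\infty]$ as the supremum of $\mathcal K_\infty(w;\psi)$ over all minimax $\psi$. Put $H(w)=\|\psi(wT)-\xi\|_2$, where $\|\cdot\|_2$ is the mean-square norm. For $0<\eta\le1$, the density of $\chi^2_{n+4}/\eta$ is at least $\eta^{n/2+2}$ times that of $\chi^2_{n+4}$. Hence
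$$H(\eta w)\ge\eta^{n/4+1}\|\psi(wT)+1-NT/\eta\|_2\ge\eta^{n/4+1}\big\{H(w)-(\eta^{-1}-1)N\|T\|_2\big\}.$$
Fix $e>0$. By (2.1), there is $\delta\in(0,1)$, independent of $\psi$ and $w$, such that $\mathcal K_\infty(w)>e$ implies $\mathcal K_\infty\ge e/2$ on $[(1-\delta)w,w]$.

Suppose that $\mathcal K_\infty(w)>e$. Take $\mu^2=(1-\delta/2)w$, and let $A$ be the event $(1-\delta)w\le L_\mu\le w$. Then
$$\mu^2\Delta_\infty(\mu;\psi)/c_\infty\ge\frac e2E\Big[\frac{\mu^2}{L_\mu}I_A\Big]-E[\xi^2]\,E\Big[\frac{\mu^2}{L_\mu}I_{A^c}\Big].$$
As $\mu\to\infty$, $\mu^2/L_\mu\to1$ in probability. Its mean is $E[\mu^2/(p-2+2J)]$, where $J$ is Poisson with mean $\mu^2/2$, and this also tends to $1$. So the convergence holds in mean. The right side therefore tends to $e/2$, and it does not involve $\psi$. Thus $\gamma_\infty(w)\le e$ for all large $w$, which proves (b).

For (c), note that $\mathcal K_q(w;\psi_\kappa)=\mathcal K_q(\kappa w;\psi)$. Sufficiency follows from (a). If all $\psi_\kappa$ are minimax, (b) gives $\mathcal K_q(w;\psi)\le\gamma_q(w/\kappa)$, and we let $\kappa\to0$. ■

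The next result describes what happens when (2.2) fails.

**Proposition 1.** *For each Borel $\psi$ and each $q$, there is $\kappa^*\in[0,\infty]$ such that $\psi_\kappa$ is minimax on $\mathcal P_q$ for $\kappa>\kappa^*$ and is not for $\kappa<\kappa^*$. Moreover:*

(a) *$\kappa^*=0$ if and only if (2.2) holds;*

(b) *$\kappa^*=\infty$ if $\limsup_{w\to\infty}\mathcal K_q(w)>0$;*

(c) *$\kappa^*<\infty$ if $\psi$ is bounded and $\limsup_{w\to\infty}\mathcal K_q(w)<0$.*

**Proof.** Let $\kappa>1$. We claim that $\kappa L_\mu\overset d=L_{\tilde\mu}$ for a suitable random parameter $\tilde\mu$. For $q=\infty$ this holds because $\mathcal N_p(\sqrt\kappa\,\theta,\kappa I_p)$ is a location mixture of normal laws with covariance $I_p$.

For finite $q$, put $\nu^2=\kappa\mu^2/(\kappa-1)$ and $\tilde\mu^2=(\kappa-1)/Q_\nu$. By (2.7) and (2.8),
$$F_\mu(\kappa s)=(1+s)^{-p/2}F_\nu\Big(\frac{(\kappa-1)s}{1+s}\Big)=(1+s)^{-p/2}E\Big[\Big(1-\frac{s\tilde\mu^2}{1+s}\Big)_+^\beta\Big]=E[F_{\tilde\mu}(s)].$$
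Cancelling $B_\beta$ gives $Q_\mu/\kappa\overset d=Q_{\tilde\mu}$, which proves the claim.

Now (2.3) yields $\Delta_q(\mu;\psi_\kappa)=\kappa E[\Delta_q(\tilde\mu;\psi)]$. Thus minimaxity is preserved when $\kappa$ increases, and $\kappa^*$ exists. Parts (a) and (b) follow from Theorem 2.

For (c), there are positive constants $e,C,w_0$ with $\mathcal K_q(w)\le-e+C\,I(w<w_0)$. By (2.3), it suffices to show that
$$\sup_{\mu\ge0}\frac{E[L_\mu^{-1}I(L_\mu<t)]}{E[L_\mu^{-1}]}\to0\qquad(t\to0).$$
For $q=\infty$, the supremum is attained at $\mu=0$ by the monotone likelihood ratio property. For finite $q$, we have $L_\mu\ge q$ when $\mu^2\ge2$. When $\mu^2\le2$, Lemma 2 bounds the ratio by a constant times $t^{1/4}E[V_\mu^{5/4}]/E[V_\mu]$. This is $O(t^{1/4})$ uniformly, since $5/2<p$. ■

For example, $\psi=a_0+2a_0I(w<1)$ has $\mathcal K_q(0+)=3a_0^2$ and $\mathcal K_q(\infty)=-a_0^2$, so $0<\kappa^*<\infty$. Hence (2.2) is not necessary for an individual $\psi$.

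### 2.3. Relations with the earlier inequalities

For bounded, nonnegative and absolutely continuous $\psi$, Kubokawa (2009, Proposition 3) proved that $\mathcal D\le0$ implies $\mathcal I\le0$. For bounded $\psi$, (2.11) shows that $\mathcal I\le0$ almost everywhere implies $\mathcal K_p\le0$. Theorem 2(c) and the nesting of the classes $\mathcal P_q$ give the remaining implications in
$$\mathcal D\le0\ \Longrightarrow\ \mathcal I\le0\ \Longrightarrow\ \mathcal K_p\le0\ \Longrightarrow\ \mathcal K_{p+1}\le0\ \Longrightarrow\ \cdots\ \Longrightarrow\ \mathcal K_\infty\le0.\tag{2.12}$$
Proposition 2 below shows that no implication to the right of $\mathcal I\le0$ can be reversed, for any $n$ and $p$.

**Example 1 (Unbounded and sign-changing case).** Let $\psi$ be bounded and nonnegative, with essential supremum $M$. If $\mathcal I\le0$, then $M^2+2M\le2(1+a_0)M$, so $M\le2a_0$. Condition (2.2) imposes no such bound.

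To see this, let $\tau^2$ be the variance of $\xi$, and let $A<\infty$ be the supremum of the density of $\log T$. For $\psi=a_0+g$,
$$\|\psi(wT)-\xi\|_2\le\tau+\Big\{A\int_0^\infty g^2(t)\frac{dt}t\Big\}^{1/2}.$$
Hence (2.2) holds whenever $A\int_0^\infty g^2(t)\,dt/t\le\{(a_0^2+\tau^2)^{1/2}-\tau\}^2$. Taking $q=p$, we obtain functions that are essentially unbounded above and below and are minimax on all of $\mathcal P_p$. ■

## 3. Sharp Conditions for the Minimaxity and Simple Examples

If a class of functions is closed under rescaling, Theorem 2(c) shows that all its members are minimax on $\mathcal P_q$ if and only if all of them satisfy $\mathcal K_q(1;\psi)\le0$. We solve this extremal problem for two classes.

### 3.1. Shrinkage functions in a band

**Proposition 2.** (a) *Let $m\in\mathbb R$ and $\delta\ge0$. Every Borel $\psi$ with $|\psi-m|\le\delta$ is minimax on $\mathcal P_q$ if and only if*
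$$\delta^2+2\delta E|\xi-m|\le m(2a_0-m).$$
*In particular, the largest half-width for $m=a_0$ is*
$$\delta_q=(a_0^2+d_q^2)^{1/2}-d_q,\qquad d_q=E|\xi-a_0|.\tag{3.1}$$

(b) *The largest half-width about $a_0$ for which all such $\psi$ satisfy $\mathcal I\le0$ is $\delta_0=(a_0^2+d_0^2)^{1/2}-d_0$, where $d_0=2(1+a_0)$. Moreover,*
$$\delta_0<\delta_p<\delta_{p+1}<\cdots<\delta_\infty.$$

**Proof.** For $|y-m|\le\delta$,
$$y^2-2\xi y\le(|\xi-m|+\delta)^2-\xi^2=m^2-2m\xi+\delta^2+2\delta|\xi-m|.$$
Equality holds at $y=\psi(T)$ for the step function which equals $m+\delta$ where $\xi(t)<m$ and $m-\delta$ elsewhere. Taking expectations proves (a).

Over the band about $a_0$, the largest value of $\mathcal I(w)$ is
$$(a_0+\delta)^2+2(a_0+\delta)-2(1+a_0)(a_0-\delta)=\delta^2+2d_0\delta-a_0^2.$$
This value is approached just to the left of the jump of a function that steps from $a_0+\delta$ down to $a_0-\delta$. This gives $\delta_0$. Since $1+\xi$ is positive with mean $1+a_0$, we have $d_p<2(1+a_0)=d_0$.

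Finally, we can write $1+\xi=NA_q/\chi^2_{n+4}$, where $A_q$ is the average of the first $q$ terms of an i.i.d. $\chi^2_1$ sequence and $A_\infty=1$. For $q<q'\le\infty$, we have $E[A_q\mid A_{q'}]=A_{q'}$, and the conditional density of $A_q$ is positive on $(0,q'A_{q'}/q)$. So, given $(A_{q'},\chi^2_{n+4})$, the variable $\xi-a_0$ at level $q$ takes both signs, for a set of conditioning values of positive probability. The conditional Jensen inequality is then strict and gives $d_{q'}<d_q$. ■

**Example 2 (Size of the band).** Direct integration gives
$$d_q=\frac{4N\,z_0^{n/2+1}(1-z_0)^{q/2}}{q(n+2)B(n/2+2,q/2)},\qquad d_\infty=\frac{4N}{n+2}f_{n+2}(n+2),$$
where $z_0=(n+2)/(n+q+2)$, $B$ is the beta function and $f_{n+2}$ is the $\chi^2_{n+2}$ density. For $n=p=10$ we obtain the following values.

| Condition | Half-width divided by $a_0$ |
|---|---|
| $\mathcal I\le0$ | 0.099 |
| Exact, all spherical errors ($q=p$) | 0.367 |
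| Exact, normal errors ($q=\infty$) | 0.479 |

As $n,p\to\infty$, Stirling's formula gives
$$\frac{d_\infty}{a_0}\sim\frac2{\sqrt\pi}\Big(n^{-1/2}+\frac{n^{1/2}}p\Big),\qquad \frac{d_p}{a_0}\sim\frac2{\sqrt\pi}\Big(n^{-1/3}+\frac{n^{2/3}}p\Big)^{3/2}.$$
By (3.1), $\delta_\infty/a_0\to1$ if and only if $p/n^{1/2}\to\infty$, and $\delta_p/a_0\to1$ if and only if $p/n^{2/3}\to\infty$. In these regimes almost all of Baranchik's range $[0,2a_0]$ is available without any monotonicity. In contrast, $\delta_0/a_0<\min\{\sqrt5-2,\,a_0/4\}$ for all $n$ and $p$. ■

### 3.2. Shrinkage functions with a bounded rate of decrease

Let $0<c<p/2-1$ and $M>0$, and consider the conditions
$$w^c\psi(w)\ \text{is nondecreasing},\qquad0\le\psi(w)\le M.\tag{3.2}$$
Conditions of this kind go back to Alam (1973). In the normal model, Wells and Zhou (2008) proved minimaxity for $M\le2(p-2-2c)/(n+2+4c)$. Kubokawa (2009, Proposition 4) raised the bound to
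$$M_0(c)=\frac{2(p-2-2c)}{n+2+2c}.$$
To state the best bound, define
$$\phi_b(t)=\min\{1,(b/t)^c\},\qquad r(b)=\frac{2E[\xi\phi_b(T)]}{E[\phi_b^2(T)]},\qquad M_q(c)=\inf_{b>0}r(b).$$
The expectations are incomplete beta or gamma integrals.

**Proposition 3.** *Let $0<c<p/2-1$ and $M>0$.*

(a) *Every $\psi$ satisfying (3.2) is minimax on $\mathcal P_q$ if and only if $M\le M_q(c)$.*

(b) *$M_q(c)>M_0(c)$ for every $q$, and $M_\infty(c)/M_0(c)\to\infty$ as $c\uparrow p/2-1$.*

**Proof.** (a) The function $M\phi_b$ satisfies (3.2), and $\mathcal K_q(1;M\phi_b)\le0$ is equivalent to $M\le r(b)$. This proves necessity.

Conversely, let $M\le M_q(c)$, and let $\psi$ satisfy (3.2). Take a grid $0<t_1<\cdots<t_s<t_{s+1}=\infty$. Approximate $\psi$ by the function which is $0$ on $(0,t_1)$ and $x_it^{-c}$ on $[t_i,t_{i+1})$, where $x_i=t_i^c\psi(t_i)$. As the grid fills $(0,\infty)$, these functions converge to $\psi$ boundedly and almost everywhere. It therefore suffices to prove $\mathcal K_q(1;\cdot)\le0$ for all such functions with $x$ in the polytope
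$$0\le x_1\le\cdots\le x_s,\qquad x_i\le Mt_i^c.$$

The functional is convex in $x$, so we need only consider vertices. At a vertex, each maximal block of equal coordinates has the value $0$ or the value $Mt_i^c$, where $i$ is its first index. Otherwise the block could be moved slightly in both directions. The function $\psi$ belonging to a vertex thus has the form
$$\psi=M\phi_{b_j}\ \text{ on }[b_j,b_{j+1}),\qquad 0=b_0<b_1<\cdots<b_l<b_{l+1}=\infty,$$
where $\phi_0=0$.

Put $h(t,y)=y^2-2\xi(t)y$, so that
$$h(t,y)-h(t,y')=(y-y')\{y+y'-2\xi(t)\}.$$
Let $j$ be the smallest index such that $M+M\phi_{b_j}(t)\le2\xi(t)$ for some $t\in[b_j,b_{j+1})$. It exists, because $j=l$ has this property. Put $\tilde\psi=M\phi_{b_j}$. There are three ranges of $t$.

- For $t<b_j$, we have $\psi\le\tilde\psi=M$, and $\psi+\tilde\psi>2\xi(t)$ by the minimality of $j$.
- On $[b_j,b_{j+1})$, we have $\psi=\tilde\psi$.
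- For $t\ge b_{j+1}$, we have $\psi\ge\tilde\psi$. Also $\psi+\tilde\psi\le M+\tilde\psi\le2\xi(t)$, since $\tilde\psi$ is nonincreasing and $\xi(t)$ is increasing.

In each range $h(t,\psi(t))\le h(t,\tilde\psi(t))$. Hence $\mathcal K_q(1;\psi)\le\mathcal K_q(1;\tilde\psi)\le0$.

(b) For $0<z<1$ we have $\phi_b(t/z)\ge z^c\phi_b(t)$, with strict inequality when $t<b$. By (2.10),
$$2E[\xi\phi_b(T)]\ge M_0(c)E[\phi_b(T)].\tag{3.3}$$
Since $E[\phi_b(T)]>E[\phi_b^2(T)]$, we get $r(b)>M_0(c)$ for every $b>0$. For $b\le1$, (3.3) also gives
$$r(b)\ge M_0(c)\,b^{-c}\,E[\min(1,T^{-c})]\big/E[T^{-2c}].\tag{3.4}$$
Thus $r(b)\to\infty$ as $b\to0$, while $r(b)\to2a_0>M_0(c)$ as $b\to\infty$. By continuity, $M_q(c)>M_0(c)$.

Now let $q=\infty$ and $c^*=p/2-1$, and fix $C>0$. By (3.4), there is $b_*>0$ such that $r(b)\ge CM_0(c)$ for all $b\le b_*$ and $c\in[c^*/2,c^*)$. Since $P(T<b)>0$ for every $b>0$, inequality (3.3) is strict, also at $c=c^*$. With $\phi_\infty=1$, its left side is therefore positive and continuous on the compact set $[b_*,\infty]\times[c^*/2,c^*]$ of pairs $(b,c)$. So $r(b)$ is bounded away from zero there, while $M_0(c)\to0$ as $c\uparrow c^*$. Hence $M_\infty(c)\ge CM_0(c)$ for $c$ near $c^*$. ■

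Wells and Zhou (2008) and Kubokawa (2009, Section 3) establish the minimaxity of generalized Bayes estimators by verifying conditions of the form (3.2). In any such argument with $0<c<p/2-1$, the bound $M_0(c)$ can be replaced by the larger $M_\infty(c)$. With the bound $M_p(c)$, which also exceeds $M_0(c)$, minimaxity holds for all error laws in $\mathcal P_p$. By Proposition 3(a), no larger bounds can be deduced from (3.2) alone.
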